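# Sampling and Evidence Estimation at the Optimal Rate in Near-Linear Time via Optimization and Random Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that smooth, non-log-concave densities can be sampled and normalized at the minimax rate in nearly linear time. For a log-density on $[0,1]^d$ with $C^m$ norm $B$, our algorithms use $n$ evaluations and $\mathcal O(n\log^{2d+3}n)$ operations, whatever the value of $B$. They attain error $\mathcal O(Bn^{-m/d})$ for the log-normalizing constant and in Hellinger distance. This answers a question of Holzmüller and Bach, who reached the same rate in time $\mathcal O(n^m)$. The method combines optimization of a surrogate with random exploration, one coordinate at a time. We also determine the minimax error for the log-normalizing constant when the evaluation points may be random, and attain it at the same cost. A single algorithm achieves these rates without knowing $m$ or $B$.

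## 1 Introduction

Drawing samples from a density $\pi\propto e^V$ and computing its normalizing constant are basic tasks in Bayesian inference, machine learning, and statistical physics. When $V$ is smooth, it is natural to replace it with a surrogate model [12, 19]. If $V$ has $m$ derivatives bounded by $B$, then $n$ evaluations give a surrogate with error $\mathcal O(Bn^{-m/d})$, so smoothness offsets dimension. However, the surrogate density must still be sampled and integrated. In Bayesian problems $B$ grows with the amount of data, and the mass may concentrate on many narrow peaks or along thin curved ridges.

Holzmüller and Bach [11] asked whether rates close to $Bn^{-m/d}$ can be attained in time $\mathcal O(n^k)$, with $k$ independent of $m$ and $d$. They also asked that the runtime not depend on $B$ and, ideally, that the algorithm know neither $m$ nor $B$. Their rate-optimal method takes time $\mathcal O(n^m)$, and none of the faster methods they examine has a near-optimal rate.

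This paper answers the question affirmatively, with the optimal rate and any $k>1$. Our method loosely echoes an idea of Kim and Sanz-Alonso [12]: points found by optimizing a surrogate capture the peaks of a posterior, and independent random points capture the rest. They use this combination to decide where to evaluate $V$. We use an analogous one to organize the computation with the surrogate. Along each coordinate, an optimization step supplies a bounded number of anchor points, and an exploration step picks a location between two consecutive anchors. The exploration variables can be chosen before any anchor is computed, which keeps every optimization problem algebraic and of bounded size.

### 1.1 Main Contributions

- Theorem 4.5 attains the rate $Bn^{-m/d}$, for both sampling and the log-normalizing constant, in $\mathcal O(n\log^{2d+3}n)$ operations. For deterministic evaluation points, the rate is optimal and the runtime is optimal up to logarithms.
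- Theorem 5.1 determines the minimax error for the log-normalizing constant with random evaluation points, for all $n$ and $B$, up to a constant factor in $B$. This error is also attained in nearly linear time.
- Corollary 5.3 produces exact samples from $\pi$ in polylogarithmic expected time each, after preprocessing of cost $B^{d/m}$ up to logarithms.
- Theorem 5.4 gives one algorithm that is rate-optimal for every $m$, $d$, and $B$. Its runtime is $\mathcal O(n^{1+\eta}+d)$, with a constant depending only on $\eta>0$.

### 1.2 Outline

Section 2 states the problem and collects our tools, and Section 3 discusses earlier results. Section 4 presents the algorithms and their guarantees. Section 5 treats random evaluation points and unknown smoothness, and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Statement

Let $\mathcal X=[0,1]^d$. For bounded measurable $V:\mathcal X\to\mathbb R$, define the log-evidence and the associated density by
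$$F(V)=\log\int_{\mathcal X}e^{V(x)}dx,\qquad \pi_V=e^{V-F(V)}.$$
We wish to approximate $F(V)$ and to sample from $\pi_V$ using noise-free evaluations of $V$. We assume that $V\in C^m(\mathcal X)$ for an integer $m\ge1$, and write $\|V\|_{C^m}=\max_{|\alpha|\le m}\|\partial^\alpha V\|_\infty$.

### 2.2 Performance Metrics

Runtime is counted in the real-number model. Arithmetic operations, comparisons, $\exp$, $\log$, uniform random draws, and evaluations of $V$ have unit cost. As in [11], implied constants may depend on the dimension and the order of smoothness, but never on $n$ or $V$.

Sampling error is measured by the Hellinger distance, $d_H^2(\pi,\pi')=1-\int\sqrt{\pi\pi'}$. On $\mathcal X$ it dominates the total variation and 1-Wasserstein distances up to constants. We will use that
$$|F(V)-F(V')|\le\|V-V'\|_\infty,\qquad d_H(\pi_V,\pi_{V'})\le\|V-V'\|_\infty. \tag{2.1}$$
The first bound is immediate. For the second, put $\delta=\|V-V'\|_\infty$. Then $|\log(\pi_V/\pi_{V'})|\le2\delta$, so $\sqrt{\pi_V\pi_{V'}}\ge(\pi_V+\pi_{V'})/(2\cosh\delta)$. Hence $d_H^2\le1-1/\cosh\delta\le\delta^2/2$.

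### 2.3 Choice of Surrogate

Let $r$ be a power of two, and let $\mathcal P_r$ be the polynomials on $\mathcal X$ of degree less than $2r$ in each variable. For $n\ge(3r)^d$, divide $\mathcal X$ into $N\le n$ congruent cubic cells, with $\lfloor n^{1/d}/(3r)\rfloor$ cells per side. We use the following classical construction.

**Lemma 2.1.** *From at most $n$ evaluations at fixed points, one can compute in $\mathcal O_{r,d}(n)$ operations a surrogate $\mu_n$ and a number $\Lambda$ with the following properties. The restriction of $\mu_n$ to each cell $Q$, rescaled to $\mathcal X$, is a polynomial $p_Q\in\mathcal P_r$. Moreover, for $1\le m\le r$,*
$$\|\mu_n\|_\infty\le\Lambda\le3^d\|V\|_\infty,\qquad \|V-\mu_n\|_\infty\le C_{m,d}\|V\|_{C^m}\,n^{-m/d},$$
*where $C_{m,d}\ge3^d$ does not depend on $r$.*

### 2.4 Semialgebraic Families

A set is *semialgebraic* if it is described by a Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. Our descriptions have rational coefficients. Real data, such as the coefficients of $p_Q$, enter through a parameter $\theta$, and a *semialgebraic family* is one that is jointly semialgebraic in $\theta$ and the other variables. We use three standard facts; see [3] and [9, Chapters 2, 3, and 6].

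- **(S1) Quantifier elimination.** A first-order formula over $(\mathbb R,+,\times,<)$ can be converted algorithmically into an equivalent quantifier-free formula.
- **(S2) Choice.** A semialgebraic family of nonempty sets $A_\theta$ has a semialgebraic selection $a(\theta)\in A_\theta$, whose description can be computed.
- **(S3) Monotonicity.** For a semialgebraic family $\psi_\theta:[0,1]\to\mathbb R$, there is $J_0$ such that each $\psi_\theta$ is continuous and weakly monotone on the intervals left after removing at most $J_0$ points.

We apply (S1) and (S2) only to formulas that depend on $r$ and $d$ alone, before seeing $V$. Afterwards, a fixed semialgebraic function with values in $[0,1]$ can be compared exactly with a given number in $\mathcal O(1)$ operations. By bisection, its value can be located in a dyadic interval of length $2^{-L}$ in $\mathcal O(L)$ operations. No exact root-finding is needed.

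## 3 Related Work

### 3.1 Existing Rates: Unlimited Computation

Building on [16], Holzmüller and Bach [11, Section 2.1] find the minimax errors over $\{\|V\|_{C^m}\le B\}$ for $n$ deterministic, possibly adaptive, evaluation points. These are $\Theta(Bn^{-m/d})$ for the log-evidence and $\Theta(\min\{1,Bn^{-m/d}\})$ for sampling in total variation. With random evaluation points, they show that the log-evidence rate is unchanged when $Bn^{-m/d}$ is sufficiently large, and that importance sampling improves it when $Bn^{-m/d}$ is small. The Hellinger bounds for Gaussian process surrogates in [12, 19] likewise concern evaluations only, and their constants depend on $V$.

### 3.2 Existing Rates: Polynomial Runtime

For optimization, nearly optimal rates are attainable in polynomial time under mild additional assumptions [17]. For sampling and integration, a piecewise constant surrogate gives error $\mathcal O(Bn^{-1/d})$ in linear time. Applying it on a fine grid to a higher-order surrogate gives the optimal rate in time $\mathcal O(n^m)$ [11]. Either way, constant accuracy costs order $B^d$ operations.

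Approximating $e^V$ directly gives a rate close to $n^{-m/d}$ for fixed $V$ [15], but the $C^m$ norm of $e^{V-\max V}$ can be of order $B^m$. The sum-of-squares approach of [1] cannot beat the rate $Bn^{-2/d}$ at intermediate temperatures [11]. General bounds for Langevin algorithms are exponential in the smoothness constant [14]. We know of no earlier method that combines a near-optimal rate with a runtime exponent independent of $m$ and $d$.

### 3.3 Integration over Semialgebraic Sets

Yomdin [20] and Gromov [10] cover semialgebraic sets by boundedly many smooth charts. Binyamini and Novikov [4] obtain analytic charts, using omitted values to control holomorphic functions. Our Lemma 4.1 is a one-variable statement of this kind and borrows that device. We do not need the multivariate theory.

Nested quadrature between polynomial roots is used in [18], and [13] computes the volume of a given semialgebraic set to high precision. Our problem requires a cost bound that is uniform over all coefficients, including nearly degenerate ones. The envelope (4.1) for monotone functions is classical in rejection sampling [5, 8].

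## 4 Coordinatewise Optimization with Random Exploration

### 4.1 How Well Does Rejection Sampling Explore?

This subsection motivates the construction. For $V(x)=-B(x_1+\dots+x_d)$ with large $B$, uniform proposals are accepted with probability about $B^{-d}$. Exploration alone is therefore too slow.

In one dimension, optimization removes the difficulty. Write $\omega(s)=\min\{s,1-s\}$. If $\psi\ge0$ is monotone on $(a,a+\ell)$, as it is between consecutive local optimizers, then
$$\omega(s)\,\ell\,\psi(a+s\ell)\le\int_a^{a+\ell}\psi,\qquad 0<s<1. \tag{4.1}$$
Drawing $s$ from a density nearly proportional to $1/\omega(s)$ thus loses only a logarithmic factor.

In higher dimensions, the mass may follow a curved ridge, as for $V(x)=-B(x_2-x_1^2)^2$. One would like to apply (4.1) to the marginal densities, but these are the very integrals we cannot compute. Our remedy is to hold the exploration variable $s$ of the last coordinate fixed instead of integrating it out. What remains is a semialgebraic function of one variable fewer, and the argument can be repeated.

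### 4.2 Anchors and Exploration Variables

The first lemma supplies the anchors. They include the points where monotonicity changes, together with further points that make high-order quadrature possible. Let
$$\Omega=\bigcup_{0<s<1}\{z\in\mathbb C:|z-s|\le\omega(s)/2\}.$$

**Lemma 4.1.** *Let $\psi_\theta:[0,1]\to[0,1]$ be a semialgebraic family. One can construct an integer $J$ and semialgebraic functions $0=a_0(\theta)\le\dots\le a_J(\theta)=1$ with the following property. Whenever $a_{j-1}<a_j$, the function*
$$s\mapsto\psi_\theta\big(a_{j-1}+s(a_j-a_{j-1})\big)$$
*is monotone on $(0,1)$ and extends holomorphically to the strip $0<\operatorname{Re}s<1$. The extension is bounded on $\Omega$ by an absolute constant $C_0$.*

Now let $S=S_\theta\subset[0,1]^D$ be a semialgebraic family, and set $\phi_D=\mathbf 1_S$. We define $\phi_{D-1},\dots,\phi_0$ recursively. The function $\phi_k$ depends on $\theta$, on $x_1,\dots,x_k$, and on exploration variables $u_{k+1},\dots,u_D$.

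Given $\phi_k$, apply Lemma 4.1 in the variable $x_k$, with all other arguments as parameters. This gives anchors $a^k_0,\dots,a^k_{J_k}$. For $u_k=(j_k,s_k)\in\{1,\dots,J_k\}\times(0,1)$, put
$$\ell_k=a^k_{j_k}-a^k_{j_k-1},\qquad y_k=a^k_{j_k-1}+s_k\ell_k,\qquad \phi_{k-1}=\ell_k\,\phi_k\big|_{x_k=y_k}. \tag{4.2}$$
Each $\phi_k$ is semialgebraic with values in $[0,1]$, so the recursion is well defined.

Given $u=(u_1,\dots,u_D)$, set $x_1=y_1$, then $x_2=y_2$, and so on. This defines a point $X(u)\in[0,1]^D$ and a weight
$$w(u)=\phi_0=\mathbf 1_S(X(u))\prod_k\ell_k\in[0,1].$$
Both are semialgebraic in $(\theta,u)$. From now on we write $J=\prod_kJ_k$, $j=(j_k)_k$, and $s=(s_k)_k$.

**Proposition 4.2.** *The following hold for every $\theta$.*

*(a) For measurable $h\ge0$, $\ \sum_j\int_{(0,1)^D}w\,h(X)\,ds=\int_Sh$.*

*(b) For every $u$, $\ w(u)\prod_k\omega(s_k)\le\operatorname{vol}(S)$.*

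*(c) For each power of two $L$, there is a positive measure $\gamma_L$ on $(0,1)$ with $4L^2$ atoms and mass at most one, depending only on $L$ and computable in $\mathcal O(L^2)$ operations, such that for all $K\ge0$,*
$$\Big|\int_Se^{-Kx_1}dx-\sum_j\int w\,e^{-KX_1}\,d\gamma_L^{\otimes D}(s)\Big|\le7C_0DJ\,2^{-L}.$$

Part (c) lets us integrate the surrogate on each cell.

**Proposition 4.3.** *Given $p\in\mathcal P_r$, a number $\Lambda\ge\|p\|_\infty$, and $0<\varepsilon\le1/2$, one can deterministically compute:*

*(a) a number $M\in[\max p,\max p+1]$, and $F(p)$ to within $\varepsilon$, in $\mathcal O_{r,d}\big(\log^{2d+3}((2+\Lambda)/\varepsilon)\big)$ operations;*

*(b) $F(p)$ to within $\varepsilon\Lambda$, in $\mathcal O_{r,d}\big(\log^{2d+3}(1/\varepsilon)\big)$ operations.*

Parts (a) and (b) of Proposition 4.2 give a sampler. For each cell, use Proposition 4.3(a) with $\varepsilon=1/3$ to compute $M_Q$ and a number $\widehat Z_Q\in[Z_Q,2Z_Q]$, where $Z_Q=e^{F(p_Q)}$. Set
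$$\lambda=1+8dr^2\Lambda,\qquad L=\lceil\log_2(de^2\lambda^d)\rceil.$$
Partition $\mathcal X$ into the layers
$$S_{Q,i}=\{i-1\le M_Q-p_Q<i\}\quad(1\le i<L),\qquad S_{Q,L}=\{M_Q-p_Q\ge L-1\}.$$
All layers belong to the single semialgebraic family $\{x\in\mathcal X:\alpha<p(x)\le\beta\}$, with parameter $(p,\alpha,\beta)$. We apply (4.2) to this family. The exploration density on $(0,1)$ is
$$\rho_L(s)=\frac1{c_L\,(\omega(s)+2^{-L})},\qquad c_L=2\log(1+2^{L-1})\le2L,$$
and it can be sampled by inversion.

**Algorithm 4.1** (one trial).

**Input:** $\{p_Q,M_Q,\widehat Z_Q\}_Q$, the level $L$, and $A=11JL(2L)^d$.

1. **Exploration:** Independently draw a cell $Q$ with probability proportional to $\widehat Z_Q$, a uniform index $i\in\{1,\dots,L\}$, a uniform $j$, and $s_1,\dots,s_d\sim\rho_L$.
2. **Optimization:** For the layer $S_{Q,i}$, find by bisection the dyadic cube of side $2^{-L}$ that contains $X(u)$.
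3. Draw $Y$ uniformly from that cube.
4. Accept with probability $W/(A\widehat Z_Q)$, where
$$W=\frac{JL\,w(u)\,e^{p_Q(Y)}}{\prod_k\rho_L(s_k)}.$$

**Output:** upon acceptance, the point of $Q$ that corresponds to $Y$.

Step 4 only requires comparing $w(u)$ with a computed number, so it is carried out exactly.

**Proposition 4.4.** *In Algorithm 4.1, $W\le A\widehat Z_Q$ always holds. A trial costs $\mathcal O_{r,d}(L+\log n)$ operations and accepts with probability at least $1/(2A)$. Conditionally on acceptance, the output has density exactly $\pi_{\mu_n}$.*

### 4.3 Error and Runtime Bounds

**Theorem 4.5.** *Let $m,d\ge1$. There are a constant $C=C(m,d)$ and an algorithm with the following properties. For every $n\ge2$ and $V\in C^m(\mathcal X)$, the algorithm evaluates $V$ at no more than $n$ points, fixed in advance. It returns a deterministic number $\widehat F$ and a sampler with law $\widehat\pi$ such that*
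$$|\widehat F-F(V)|\le C\|V\|_{C^m}\,n^{-m/d},\qquad d_H(\widehat\pi,\pi_V)\le C\|V\|_{C^m}\,n^{-m/d}.$$
*It takes $\mathcal O(n\log^{2d+3}n)$ operations, and each independent sample takes $\mathcal O(\log^{d+3}n)$ more. Both bounds hold on every run and for every $V$.*

*Remark 4.6.* By the lower bounds in Section 3.1, deterministic evaluation points allow no better rate, apart from the trivial bound $d_H\le1$. Constant accuracy now costs $B^{d/m}$ operations up to logarithms, in place of $B^d$. For a posterior based on $T$ observations, $B$ is typically of order $T$. If $m\ge d$, the cost in our model is then at most nearly linear in $T$, in every dimension.

*Remark 4.7.* Running Algorithm 4.1 until acceptance gives the law $\pi_{\mu_n}$, which satisfies $\|\log(\pi_{\mu_n}/\pi_V)\|_\infty=\mathcal O(Bn^{-m/d})$. This is the strongest metric considered in [11]. The runtime bounds then hold in expectation, with $\log(n+B)$ in place of $\log n$.

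*Remark 4.8.* The runtime constants come from nested quantifier elimination. They are computable but very large, and we have not estimated them. Theorem 4.5 settles which exponents are possible, but it does not provide a practical sampler.

## 5 Enhanced Estimates via Random Evaluation Points

We now supplement the fixed design with random points drawn from the surrogate posterior, and use them to correct $\widehat F$ by importance sampling. Define
$$\Psi_n(x)=\log\Big(1+\frac{e^x-1}{\sqrt n}\Big),\qquad x\ge0.$$

**Theorem 5.1.** *Let $m,d\ge1$. There are constants $c,C>0$, depending only on $m$ and $d$, such that the following hold for all $n\ge2$.*

*(a) A randomized algorithm with at most $n$ evaluations and $\mathcal O(n\log^{2d+3}n)$ operations returns $\widehat F^+$ such that, for every $V\in C^m(\mathcal X)$,*
$$\mathbb E|\widehat F^+-F(V)|\le\Psi_n\big(C\|V\|_{C^m}\,n^{-m/d}\big).$$

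*(b) For every $B>0$, the output $\widetilde F$ of any randomized adaptive algorithm with at most $n$ evaluations satisfies*
$$\sup_{\|V\|_{C^m}\le B}\mathbb E|\widetilde F-F(V)|\ge\Psi_n\big(cBn^{-m/d}\big).$$

*Remark 5.2.* The minimax error is therefore of order $Bn^{-m/d-1/2}$ when $Bn^{-m/d}\le1$. It is of order $Bn^{-m/d}$ when this quantity exceeds a large multiple of $\log n$, and $\Psi_n$ describes the transition. The estimator in (a) is that of [11], where its computational cost is not controlled. The gain of $n^{-1/2}$ for ordinary integration goes back to [2]. Our contributions are the runtime and a lower bound that covers every regime.

**Corollary 5.3.** *Suppose that $m$ and a bound $B\ge\|V\|_{C^m}$ are known. After $\mathcal O\big((1+B^{d/m})\log^{2d+3}(2+B)\big)$ operations, one can draw independent samples with law exactly $\pi_V$. In expectation, each takes at most $e^2$ evaluations and $\mathcal O(\log^{d+2}(2+B))$ operations.*

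The algorithms in Theorems 4.5 and 5.1(a) do not use $B$. Our last result also dispenses with $m$. It moves the dependence on $m$ and $d$ from the runtime into the error constant, and thereby meets all three requirements listed in [11].

**Theorem 5.4.** *For each rational $\eta>0$, there is a single algorithm, given only $d$, $n$, and access to $V$, that uses at most $n$ evaluations and satisfies the error bounds of Theorems 4.5 and 5.1(a) for every $m\ge1$, with $C=C(m,d,\eta)$. It takes $\mathcal O(n^{1+\eta}+d)$ operations, and $\mathcal O(n^\eta+d)$ per sample, with implied constants depending only on $\eta$.*

## 6 Conclusion

This paper has shown that, for smooth log-densities in fixed dimension, sampling and evidence estimation need only polylogarithmically more operations than evaluations, at every temperature. Optimization locates the places where the surrogate density can concentrate, and exploration on a logarithmic scale covers the intervals between them. Random evaluation points then give the optimal randomized rate for the log-evidence, as well as exact samples. It remains open whether the same exponents can be achieved with constants that are only singly exponential in $d$.

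## A Proofs

**Proof of Lemma 2.1.** Let $\mathcal K_r(\vartheta)=\sum_{|k|<r}(1-|k|/r)e^{ik\vartheta}\ge0$ be the Fejér kernel, and let $\vartheta_l=\pi l/(2r)$. For a function $f$ on $[0,1]$, define the discrete de la Vallée Poussin mean
$$(Tf)\Big(\frac{1+\cos\vartheta}2\Big)=\frac1{4r}\sum_{l=0}^{4r-1}f\Big(\frac{1+\cos\vartheta_l}2\Big)\,(2\mathcal K_{2r}-\mathcal K_r)(\vartheta-\vartheta_l).$$
The right side is an even trigonometric polynomial, so $Tf$ is an algebraic polynomial of degree less than $2r$. It uses $2r+1\le3r$ nodes. Since $r$ is a power of two, they can be computed with square roots.

The rule with $4r$ equispaced nodes is exact for trigonometric polynomials of degree less than $4r$. Hence $\|Tf\|_\infty$ is at most three times the largest nodal value of $|f|$. The Fourier coefficients of $2\mathcal K_{2r}-\mathcal K_r$ equal one for $|k|\le r$, so $T$ also reproduces polynomials of degree at most $r$. Jackson's theorem [7, Chapter 7] then gives $\|f-Tf\|_\infty\le C_mr^{-m}\|f^{(m)}\|_\infty$ for $m\le r$.

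On each cell apply $T_1\cdots T_d$, where $T_k$ acts in the $k$-th variable. This takes at most $N(3r)^d\le n$ evaluations. Let $\Lambda$ be $3^d$ times the largest observed value of $|V|$. If $h$ is the side of a cell, the identity $I-T_1\cdots T_d=\sum_kT_1\cdots T_{k-1}(I-T_k)$ gives
$$\|V-\mu_n\|_\infty\le d\,3^{d-1}C_m(h/r)^m\|V\|_{C^m}.$$
Finally, $h/r\le6n^{-1/d}$. ∎

**Proof of Lemma 4.1.** Fix integers $J$ and $\kappa$. Call a list $0=a_0\le\dots\le a_J=1$ *admissible* for $\theta$ if there is a real polynomial $P(z,\zeta)$, of total degree at most $\kappa$ and of some degree $\nu\ge1$ in $\zeta$, such that for every $j$:

- (A) $\psi_\theta$ is continuous and monotone on $(a_{j-1},a_j)$, and $P(y,\psi_\theta(y))=0$ there;
- (B) for every complex $z$ with $a_{j-1}<\operatorname{Re}z<a_j$, the polynomial $P(z,\cdot)$ has degree $\nu$, has only simple roots, and does not vanish at $2$ or $-2$.

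*Admissible lists have the required property.* The strip in (B) is simply connected. By the implicit function and monodromy theorems, the roots of $P(z,\cdot)$ form $\nu$ holomorphic functions on it, no two of which agree at any point. By continuity, $\psi_\theta$ coincides with one of them on $(a_{j-1},a_j)$. This extension omits the values $\pm2$.

Schottky's theorem [6, Chapter XII] gives an absolute constant $C_0$ with the following property. If a holomorphic function on a disc omits $\pm2$ and has modulus at most one at the center, then it is bounded by $C_0$ on the closed concentric disc of half the radius. Rescale the strip to $0<\operatorname{Re}s<1$, and apply this to the disc of radius $\omega(s)$ about each $s\in(0,1)$.

*Admissible lists exist, with $J$ and $\kappa$ independent of $\theta$.* The graph of $\psi_\theta$ is described by sign conditions on fixed polynomials $P_i(\theta,y,\zeta)$. For given $\theta$, let $P_0$ be the product of those $P_i(\theta,\cdot,\cdot)$ that are not identically zero. Its degree is at most some $\kappa$ independent of $\theta$. It vanishes on the graph, since otherwise all signs would be constant near a point of the graph, and the graph would contain an open set.

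Let $P$ be the product of the distinct real irreducible factors of $P_0$ that involve $\zeta$, leaving out $\zeta-2$ and $\zeta+2$. Since $0\le\psi_\theta\le1$, we have $P(y,\psi_\theta(y))=0$ for all but at most $\kappa$ values of $y$. In particular, $P$ has positive degree in $\zeta$.

Consider four polynomials in $z$: the leading coefficient of $P$ in $\zeta$, the resultant of $P$ and $\partial_\zeta P$ with respect to $\zeta$, and $P(z,\pm2)$. None is identically zero, because $P$ is squarefree and has no factor $\zeta\pm2$. Together they have $\mathcal O(\kappa^2)$ complex zeros. List the real parts of these zeros that lie in $[0,1]$, the exceptional values of $y$, the points given by (S3), and the endpoints. This list is admissible and has bounded length. Repeating the endpoint $1$ makes the length independent of $\theta$.

*Construction.* For fixed $J$ and $\kappa$, admissibility is a first-order condition on $(\theta,a)$, with complex numbers written as pairs of reals. By (S1), we can decide whether every $\theta$ has an admissible list, so a search finds suitable $J$ and $\kappa$. Then (S2) supplies the functions $a_j(\theta)$. ∎

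**Proof of Proposition 4.2.** Given $h$, set $h_D=h$ and $h_{k-1}=h_k|_{x_k=y_k}$, so that $h_0=h(X)$. The anchors $a^k_j$ depend on neither $x_k$ nor $u_k$. An affine substitution on each interval therefore gives, for all values of the other arguments,
$$\int_0^1\phi_kh_k\,dx_k=\sum_{j_k}\int_0^1\phi_{k-1}h_{k-1}\,ds_k. \tag{A.1}$$

(a) Apply (A.1) for $k=D,\dots,1$, using Tonelli's theorem at each step.

(b) By Lemma 4.1 and (4.1), $\omega(s_k)\phi_{k-1}\le\int_0^1\phi_k\,dx_k$ for all values of the other arguments. Induction on $k$ gives
$$\phi_0\prod_{i\le k}\omega(s_i)\le\int\phi_k\,dx_1\cdots dx_k.$$
Take $k=D$.

(c) Consider the intervals $[2^{-i-1},2^{-i}]$, $1\le i\le L$, and their reflections about $1/2$. On each, place Fejér's first quadrature rule with $2L$ Chebyshev nodes. This rule has explicit positive weights and is exact for polynomials of degree less than $2L$. Let $\gamma_L$ be the resulting measure.

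Suppose that $f$ is holomorphic on the strip and $|f|\le b$ on $\Omega$. An interval with center $c$ has half-length $\omega(c)/3$, and $\Omega$ contains the disc of radius $\omega(c)/2$ about $c$. By Cauchy's estimates, the Taylor polynomial of degree $2L-1$ approximates $f$ on the interval to within
$$b\sum_{k\ge2L}(2/3)^k\le3b\,2^{-L}.$$
The quadrature error on the interval is thus at most $6b\,2^{-L}$ times its length. The uncovered part of $(0,1)$ has length $2^{-L}$. Hence
$$\Big|\int_0^1f\,ds-\int f\,d\gamma_L\Big|\le7b\,2^{-L}. \tag{A.2}$$

Take $h(x)=e^{-Kx_1}$. Let $E_k$ be the result of integrating $\phi_kh_k$ over $x_1,\dots,x_k$ with Lebesgue measure, integrating over $s_{k+1},\dots,s_D$ with $\gamma_L$, and summing over $j_{k+1},\dots,j_D$. We must bound $|E_D-E_0|$.

For $k\ge2$, the factor $h_{k-1}=e^{-Kx_1}\le1$ does not depend on $s_k$. For $k=1$, it is entire in $s_1$ and has modulus at most one on the strip. By Lemma 4.1, (A.2) therefore applies to $s_k\mapsto\phi_{k-1}h_{k-1}$ with $b=C_0\ell_k$. Since $\sum_{j_k}\ell_k=1$, replacing $ds_k$ by $d\gamma_L$ changes (A.1) by at most $7C_02^{-L}$. The other variables carry total mass at most $J$, so $|E_k-E_{k-1}|\le7C_0J2^{-L}$. Sum over $k$. ∎

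**Proof of Proposition 4.3.** Let $\lambda=1+8dr^2\Lambda$. Markov's inequality for polynomials gives $\|\partial_kp\|_\infty\le8r^2\Lambda$. Hence
$$|p(x)-p(y)|\le\lambda\|x-y\|_\infty,\qquad \max p-1-d\log\lambda\le F(p)\le\max p. \tag{A.3}$$
The lower bound follows by integrating over a cube of side $1/\lambda$ that contains a maximizer.

(a) By (S1), the statement that $p\le z$ on $\mathcal X$ can be tested in $\mathcal O(1)$ operations. Bisection on $[-\Lambda,\Lambda]$ gives $M$. By (A.3), the integral $I=\int e^{p-M}$ is at least $e^{-2}\lambda^{-d}$.

For a power of two $L$, let $S=\{(t,x)\in[0,1]^{d+1}:p(x)\ge M-Lt\}$. These sets form a semialgebraic family with parameter $(p,M,L)$. Integrating in $t$ gives
$$L\int_Se^{-Lt}\,dt\,dx=\int_{\mathcal X}\big(e^{p-M}-e^{-L}\big)_+\,dx\in[I-e^{-L},I].$$

Apply Proposition 4.2(c) with $D=d+1$ and $K=L$. In each of the $J(4L^2)^D$ terms, replace $w$ and $X_1$ by approximations in $[0,1]$ with error at most $2^{-L}$. This changes the sum by at most $J(1+L)2^{-L}$. We thus obtain $I$ to within $\mathcal O_{r,d}(L^22^{-L})$ in $\mathcal O_{r,d}(L^{2d+3})$ operations. A choice $L=\mathcal O_{r,d}(\log(\lambda/\varepsilon))$ makes the error at most $\varepsilon e^{-2}\lambda^{-d}/2\le\varepsilon I/2$. This gives $F(p)=M+\log I$ to within $\varepsilon$.

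(b) We may assume that $\Lambda>0$. Let $\Lambda_*\ge1$ be the smallest power of two such that
$$1+d\log(1+8dr^2\Lambda_*)\le\varepsilon\Lambda_*/2.$$
Then $\Lambda_*=\mathcal O_{r,d}(\varepsilon^{-2})$. Let $\Lambda'$ be the point of $[\varepsilon,\Lambda_*]$ nearest to $\Lambda$, and put $t=\Lambda/\Lambda'$, so that $\|p/t\|_\infty\le\Lambda'$. By (a), we can compute $F(p/t)$ to within $\varepsilon^2/2$ at the stated cost. This gives $tF(p/t)$ to within $\varepsilon\Lambda/2$.

It remains to show that $|tF(p/t)-F(p)|\le\varepsilon\Lambda/2$. By Jensen's inequality, $t\mapsto tF(p/t)$ is nonincreasing. If $t>1$, then $\Lambda'=\Lambda_*$, and (A.3) applied to $p/t$ gives
$$\max p\ge F(p)\ge tF(p/t)\ge\max p-\varepsilon\Lambda/2.$$
If $t<1$, then $\Lambda'=\varepsilon$, and Hoeffding's lemma gives
$$\int p\le F(p)\le tF(p/t)\le\int p+t\varepsilon^2/2=\int p+\varepsilon\Lambda/2.$$
The case $t=1$ is trivial. ∎

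**Proof of Proposition 4.4.** Condition on $Q$ and drop it from the notation. Each factor $\omega(s_k)+2^{-L}$ is at most one, so the product of these factors exceeds $\prod_k\omega(s_k)$ by at most $d2^{-L}$. Since $w\le1$, Proposition 4.2(b) gives
$$\frac{w}{\prod_k\rho_L(s_k)}\le(2L)^d\big(\operatorname{vol}(S_i)+d2^{-L}\big).$$

Suppose that $w>0$. Then $X\in S_i$, and $2^{-L}\le1/\lambda$ implies $p(Y)\le p(X)+1\le M-i+2$. By (A.3) and the choice of $L$,
$$Z\ge e^{M-2}\lambda^{-d}\ge d2^{-L}e^M.$$
We also have $\operatorname{vol}(S_i)e^{M-i}\le Z$. For $i<L$ this holds because $p>M-i$ on $S_i$, and for $i=L$ it follows from the last display. Therefore
$$W\le JL(2L)^d(e^2+e)Z\le A\widehat Z.$$

Let $h\ge0$ be measurable, and let $\bar h(x)$ be the average of $e^ph$ over the dyadic cube containing $x$. Proposition 4.2(a) gives
$$\mathbb E[Wh(Y)\mid Q]=\sum_{i=1}^L\sum_j\int w\,\bar h(X)\,ds=\sum_{i=1}^L\int_{S_i}\bar h=\int_{\mathcal X}e^ph.$$
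The probability of choosing $Q$ and accepting a point in $dy$ is thus
$$\frac{e^{p_Q(y)}\,dy}{A\sum_{Q'}\widehat Z_{Q'}}.$$
The cells are congruent, so the accepted point has density $\pi_{\mu_n}$. The acceptance probability is $\sum_QZ_Q/(A\sum_Q\widehat Z_Q)\ge1/(2A)$. Drawing $Q$ by binary search in precomputed partial sums takes $\mathcal O(\log n)$ operations, and the other steps take $\mathcal O_{r,d}(L)$. ∎

**Proof of Theorem 4.5.** Let $r$ be the smallest power of two with $r\ge m$. If $n<(3r)^d$, return $\widehat F=0$ and the uniform density $\pi_0$. By (2.1), both errors are at most $\|V\|_\infty$, which suffices for these finitely many $n$.

Otherwise, construct $\mu_n$ and set $\varepsilon=n^{-r-2}$. For the analysis, write $\delta=C_{m,d}\|V\|_{C^m}n^{-m/d}$. Lemma 2.1 gives
$$\|V-\mu_n\|_\infty\le\delta,\qquad\varepsilon\Lambda\le\delta n^{-2}. \tag{A.4}$$

Use Proposition 4.3(b) to compute $\widehat F_Q$ within $\varepsilon\Lambda$ of $F(p_Q)$ for each cell, and return
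$$\widehat F=\log\Big(\frac1N\sum_Qe^{\widehat F_Q}\Big).$$
Then $|\widehat F-F(\mu_n)|\le\varepsilon\Lambda$, so $|\widehat F-F(V)|\le2\delta$. The cost is $\mathcal O(n\log^{2d+3}n)$.

For sampling, suppose first that $\Lambda>1/\varepsilon$. Then $\delta>n^2$ by (A.4), so the uniform density satisfies the bound.

If $\Lambda\le1/\varepsilon$, the inputs of Algorithm 4.1 cost $\mathcal O(n\log^{2d+3}n)$ operations. We also have $L=\mathcal O(\log n)$ and $A=\mathcal O(\log^{d+1}n)$. Run up to $\lceil4A\log(1/\varepsilon)\rceil$ trials and return the first accepted point, or a uniform point if all trials fail. This takes $\mathcal O(\log^{d+3}n)$ operations. By Proposition 4.4, $\widehat\pi=(1-\chi)\pi_{\mu_n}+\chi\pi_0$ with $\chi\le\varepsilon^2$. Convexity of $d_H^2$ and (2.1) give
$$d_H(\widehat\pi,\pi_{\mu_n})\le\varepsilon\,d_H(\pi_0,\pi_{\mu_n})\le\varepsilon\Lambda.$$
Hence $d_H(\widehat\pi,\pi_V)\le2\delta$. ∎

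**Proof of Theorem 5.1.** The function $\Psi_n$ is the cumulant generating function of a Bernoulli variable with mean $n^{-1/2}$. It is increasing and convex and vanishes at zero, so it is superadditive. It also satisfies
$$\Psi_n(x)\ge\max\Big\{\frac x{\sqrt n},\ x-\frac12\log n\Big\}. \tag{A.5}$$

(a) Since $\Psi_{\lfloor n/2\rfloor}(x)\le\Psi_n(2x)$, it suffices to prove the bound for an algorithm with $2n$ evaluations. Keep the notation of the previous proof. For $n<(3r)^d$, return zero. The error is at most $\|V\|_\infty\le\Psi_n(\sqrt n\|V\|_\infty)$, which suffices.

Let $n\ge(3r)^d$. If $\Lambda>1/\varepsilon$, return $\widehat F$. Since $\delta>n^2$, its error is at most $2\delta\le\Psi_n(3\delta)$. Otherwise, draw $Y_1,\dots,Y_n$ independently from $\widehat\pi$ and return
$$\widehat F^+=\widehat F+\log\bar\xi,\qquad\bar\xi=\frac1n\sum_{i=1}^ne^{V(Y_i)-\mu_n(Y_i)}.$$

Put $\xi_*=e^{F(V)-F(\mu_n)}$. Both $\bar\xi$ and $\xi_*$ lie in $[e^{-\delta},e^\delta]$, so
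$$|\log\bar\xi-\log\xi_*|\le\min\big\{2\delta,\ \log(1+e^\delta|\bar\xi-\xi_*|)\big\}.$$
If the $Y_i$ had law $\pi_{\mu_n}$, each summand of $\bar\xi$ would have mean $\xi_*$ and standard deviation at most $\sinh\delta$. Jensen's inequality would then bound the expectation of the left side by
$$\log\Big(1+\frac{e^\delta\sinh\delta}{\sqrt n}\Big)\le\Psi_n(2\delta).$$
The actual draws can be coupled to agree with such draws except with probability $n\varepsilon^2$. By (A.4), (A.5), and superadditivity,
$$\mathbb E|\widehat F^+-F(V)|\le\Psi_n(2\delta)+2\delta n\varepsilon^2+\varepsilon\Lambda\le\Psi_n(2\delta)+\frac{3\delta}{\sqrt n}\le\Psi_n(5\delta).$$

(b) Let $k=\lceil(2n)^{1/d}\rceil$ and divide $\mathcal X$ into $N=k^d$ congruent cubes, so that $2n\le N\le2^{d+1}n$. Fix a smooth $\varphi\ge0$ with compact support in $(0,1)^d$ and $\int\varphi=1$. Let $\varphi_Q$ be $\varphi$ composed with the affine rescaling of $Q$ onto $\mathcal X$. For $\sigma\in\{0,1\}^N$, define
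$$V_\sigma=a\sum_Q\sigma_Q\varphi_Q,\qquad a=\frac{Bk^{-m}}{\|\varphi\|_{C^m}}.$$
Then $\|V_\sigma\|_{C^m}\le B$ and
$$F(V_\sigma)=\log\Big(1+\frac bN\sum_Q\sigma_Q\Big),\qquad b=\int e^{a\varphi}-1\ge e^a-1.$$
Put $\beta=\sqrt{1+b}-1$, so that $e^{a/2}-1\le\beta\le\min\{b/2,\sqrt b\}$.

Let the $\sigma_Q$ be independent Bernoulli variables whose mean $q$ is the point of $[1/N,1/2]$ nearest to $1/b$. Condition on the algorithm's internal randomness. Reveal $\sigma_Q$ for each queried cube, and then reveal further cubes until exactly $n$ are known. The revealed sum $G$ is $\mathrm{Bin}(n,q)$. The remaining sum $H$ is $\mathrm{Bin}(N-n,q)$ and is independent of everything revealed. Let $H'$ be an independent copy of $H$. The triangle inequality gives
$$2\,\mathbb E|\widetilde F-F(V_\sigma)|\ge\mathbb E\Delta,\qquad \Delta=\log\Big(1+\frac{b|H-H'|}{N+b(G+\min\{H,H'\})}\Big).$$

We claim that, with probability at least $1/40$,
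$$\Delta\ge\log\Big(1+\frac{\beta}{82\sqrt N}\Big). \tag{A.6}$$

Suppose first that $b\le N$, so that $bq\le1$ and $b\sqrt q\ge\beta$. The variable $H-H'$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance satisfies $v\ge Nq/2\ge1/2$, and its fourth moment is at most $v+3v^2\le5v^2$. By the Paley–Zygmund inequality, $|H-H'|\ge\sqrt{Nq}/2$ with probability at least $1/20$. By Markov's inequality, $G+H\le40Nq$ with probability at least $39/40$. When both events occur, (A.6) holds.

Suppose next that $b>N$, so that $q=1/N$. The event $\{G=H=0,\ H'\ge1\}$ has probability at least $(1-e^{-1/2})/4>1/40$. On this event, $\Delta\ge\log(1+b/N)\ge\log(1+\sqrt{b/N})$, which implies (A.6).

Finally, $\log(1+tx)\ge t\log(1+x)$ for $0\le t\le1$. The expected error is therefore at least $c_d\Psi_n(a/2)$ for some $c_d\in(0,1)$. By convexity, this is at least $\Psi_n(c_da/2)$. Since $a$ is of order $Bn^{-m/d}$, the result follows. ∎

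**Proof of Corollary 5.3.** Take $n=\max\{(3r)^d,\lceil(C_{m,d}B)^{d/m}\rceil\}$, with $r$ as in the proof of Theorem 4.5. Then $\|V-\mu_n\|_\infty\le1$ and $\Lambda\le3^dB$. Proposition 4.3(a) gives the preprocessing cost, and $L=\mathcal O(\log(2+B))$.

Run Algorithm 4.1 until it accepts. This yields $Y\sim\pi_{\mu_n}$ at expected cost $\mathcal O(\log^{d+2}(2+B))$. Keep $Y$ with probability $e^{V(Y)-\mu_n(Y)-1}\in[e^{-2},1]$, and otherwise repeat. The retained point has density $\pi_V$, and the expected number of rounds is at most $e^2$. ∎

**Proof of Theorem 5.4.** For a power of two $r$, consider the program that builds the surrogate with budget $\lfloor n/2\rfloor$ and returns $\widehat F$, $\widehat\pi$, and $\widehat F^+$ as above. Once $n\ge2(3r)^d$, the error estimates in the proofs of Theorems 4.5 and 5.1(a) hold for every $m\le r$. Their constants do not depend on $r$, because $C_{m,d}$ does not.

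All semialgebraic constructions above are effective. Hence there is a procedure that, given $r$ and $d$, writes this program together with an integer $n_0(r,d)\ge2(3r)^d$. The integer is chosen so that, for all $n\ge n_0(r,d)$, executing the program takes at most $n^{1+\eta}$ operations and at most $n^\eta$ per sample. This procedure does not involve $V$.

Given $d$ and $n$, spend $n$ steps running the procedure for $r=1,2,4,\dots$ in turn. Use the largest $r$ for which it has finished and $n\ge n_0(r,d)$. If there is no such $r$, return zero and the uniform density. The runtime bounds follow.

For each $m$, there is $n_1=n_1(m,d,\eta)$ such that the selected $r$ is at least $m$ whenever $n\ge n_1$. The error bounds hold for these $n$. For $n<n_1$, either the bounds hold with $m=1$, or the output is trivial and the errors are at most $\|V\|_\infty\le\Psi_n(\sqrt n\|V\|_\infty)$. In both cases, multiplying the constant by $n_1^{m/d+1/2}$ gives the stated bounds. ∎
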